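# From Equipartition to Entropy: Optimal Noise Allocation in Fully Coupled Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When is the square root of the entropy rate the right distribution of training noise levels? Ambrogioni et al. (2026) derived this rule for networks that learn different noise levels with orthogonal parameters, using a random-matrix heuristic. For networks that share parameters, they showed that an optimal schedule can be taken atomic. We prove the rule for shared parameters and determine the data for which it holds. Our networks are time-modulated linear readouts of a possibly trained backbone, and every parameter direction acts on every range of noise levels. As the data dimension and the time embedding grow, the entropic schedule is asymptotically optimal for all such networks **if and only if** the noisy data have the asymptotic equipartition property. In that case every optimal schedule converges to it, and no loss weighting improves on it. For other architectures we obtain a coordinate-free version: the geometric mean of the entropy rate and the network's capacity density.

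## 1 Introduction

Training a diffusion model requires a distribution over noise levels, and this choice strongly affects the result (Nichol and Dhariwal, 2021; Karras et al., 2022). Ambrogioni et al. (2026) made it a precise optimization problem: minimize the asymptotic excess ELBO of averaged SGD. Their practical recommendation is the *entropic schedule*

$$m_{\rm ent}(t)\propto\sqrt{\dot{\rm Ent}(t)},$$

where $\dot{\rm Ent}$ is the growth rate of the conditional entropy of the clean sample given the noisy one.

Their derivation leaves three gaps. First, it requires different time bins to use orthogonal parameters. Without that assumption they find atomic optimizers, and the passage from atoms to a density is heuristic. Second, entropy enters through a model in which the network Jacobian is random and independent of the posterior covariance, although both are functions of the same input. Third, the formula is not invariant under a change of time variable, so one must say in which variable it holds.

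We close these gaps within their asymptotic framework.

### 1.1 Contributions

**Main result: equipartition is necessary and sufficient.** Take a readout of $q$ backbone features, modulated by $n$ sinusoidal functions of $t\in[0,\pi]$. We assume only that the features have bounded kurtosis and that their Gram matrix varies more slowly than the embedding. Suppose that the log-likelihood per coordinate of a noisy sample concentrates. Theorem 6.1 shows that, uniformly over schedules $\mu$ and loss weights $\lambda$, the objective satisfies

$$\mathcal J(\mu,\lambda)\ge\Big(1+\frac{\mathsf W_1(\mu,m_{\rm ent})^2}{\pi^2}-o(1)\Big)\mathcal J(m_{\rm ent}),\qquad \mathcal J(m_{\rm ent})\sim\frac{nq}{\pi}\Big(\int\sqrt{\dot{\rm Ent}}\Big)^2 .$$

Here $\mathsf W_1$ is the Wasserstein distance. If the log-likelihood does not concentrate, some backbone makes the entropic schedule suboptimal by a constant factor.

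**Coupling: shared parameters blur the schedule.** No schedule does better on a modulated network than a slightly blurred copy of it would do on independent learners (Section 4). This holds for all data, with errors independent of width and dimension.

**Decoupling: a property of the data.** Equipartition makes the total posterior variance decouple from every feature map of bounded kurtosis (Section 5). The features need not be random.

**The clock.** The correct time variable is the one fed to the sinusoidal embedding. For other architectures it is the one in which capacity is spread evenly (Section 7).

## 2 Related Work

The closest work is Ambrogioni et al. (2026), whose objective we adopt. Raya et al. (2026) allocate training online according to the entropy rate. The ELBO weighting is from Kingma et al. (2021), and its link to entropy is the I–MMSE identity of Guo et al. (2005). Hurault et al. (2025) analyze SGD for Gaussian data and linear scores, and Tsui et al. (2026) study experimentally how networks share information between neighbouring noise levels.

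Several of our tools are borrowed. Large-degree limits of optimal designs for scalar polynomial regression were studied by Kiefer and Studden (1976), Studden (1977) and Bloom et al. (2010). Section 4 adapts classical Christoffel-function estimates (Máté, Nevai and Totik, 1991) and fast decreasing polynomials (Ivanov and Totik, 1990) to matrix weights of unbounded size. Section 5 uses the pointwise I–MMSE identity of Venkat and Weissman (2012). Its mechanism resembles the deduction of overlap concentration from free-energy concentration in Bayesian inference (Barbier and Macris, 2019). Section 7 uses a standard commutator argument for Szegő-type theorems (Laptev and Safarov, 1996).

## 3 Generative diffusion models and the allocation problem

Let $x_t=x_0+\sigma(t)z\in\mathbb R^d$, with $z\sim\mathcal N(0,I)$ and $t\in[0,\pi]$. The *clock* $\sigma$ is a fixed $C^2$ function with $\sigma>0$ and $\dot\sigma>0$. The ELBO weight is $w=\dot\sigma/\sigma^3$. Write $\Sigma_t(x)={\rm Cov}(x_0\mid x_t=x)$ and $S_t={\rm Tr}\,\Sigma_t(x_t)$. Then ${\rm MMSE}(t)=\mathbb ES_t$ is nondecreasing, and

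$$\dot{\rm Ent}=w\,{\rm MMSE},\qquad m_{\rm ent}=\frac{\sqrt{\dot{\rm Ent}}}{Z},\qquad Z=\int_0^\pi\sqrt{\dot{\rm Ent}}\,dt .$$

### 3.1 Optimal noise allocation

Let $J_t$ be the parameter Jacobian of a well-specified denoiser at its optimum. Put

$$A_t=\mathbb E[J_t^\top J_t],\qquad B_t=\mathbb E[J_t^\top\Sigma_tJ_t],\qquad \bar A=\int wA_t\,dt .$$

Training draws $t$ from a probability measure $\mu$ and multiplies the squared denoising loss by $\lambda(t)\ge0$. The limiting covariance of averaged SGD (Polyak and Juditsky, 1992) gives an asymptotic excess ELBO of $\mathcal J/K$ after $K$ steps, where

$$\mathcal J(\mu,\lambda)={\rm Tr}(\bar AH^{-1}\Gamma H^{-1}),\qquad H=\int\lambda A_t\,d\mu,\qquad\Gamma=\int\lambda^2B_t\,d\mu. \tag{1}$$

We take (1) as the definition of the objective. We set $\mathcal J=\infty$ if $H$ is singular or an integral diverges. The objective of Ambrogioni et al. is $\mathcal J(\mu):=\mathcal J(\mu,1)$.

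### 3.2 Fully coupled networks

A *modulated network* has the form $s_\theta(x,t)=F(x,t,\Psi(t)\theta)$, where

$$\Psi(t)\theta=\sum_{k=0}^{n-1}\theta_k\cos kt,\qquad\theta_k\in\mathbb R^q .$$

Thus $q$ scales, shifts or weights are linear functions of a sinusoidal embedding. If $j_t$ is the Jacobian of $F$ in its last argument, then

$$A_t=\Psi(t)^\top a(t)\Psi(t),\qquad B_t=\Psi(t)^\top b(t)\Psi(t), \tag{2}$$

with $a=\mathbb E[j_t^\top j_t]$ and $b=\mathbb E[j_t^\top\Sigma_tj_t]$. When $a\succ0$, the integral of $A_t$ over any interval is positive definite. Hence no two time bins use orthogonal parameters.

A *readout network* is the special case

$$s_\Theta(x,t)=s_0(x,t)+\sum_{k=0}^{n-1}\cos(kt)\,\Theta_k\,\varphi(x,t),\qquad\Theta_k\in\mathbb R^{d\times q},$$

with a frozen measurable backbone $\varphi$. Here $\bar A$ and $H$ act as the identity on the output index, so (1) depends on $\Gamma$ only through its partial trace over that index. The objective is therefore given by (1) and (2) with the $q\times q$ matrices

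$$a(t)=\mathbb E[\varphi\varphi^\top],\qquad b(t)=\mathbb E[S_t\,\varphi\varphi^\top],\qquad\varphi=\varphi(x_t,t). \tag{3}$$

A positive definite matrix function $g$ is *$\omega$-regular* if $g(t)\preceq e^{\omega|t-\tau|}g(\tau)$ for all $t,\tau$. A backbone has *kurtosis at most $\kappa$* if $\mathbb E(u^\top\varphi)^4\le\kappa\,(u^\top a(t)u)^2$ for all $u,t$.

### 3.3 The high-dimensional regime

We consider sequences of data distributions and networks indexed by $d\to\infty$. Constants $c,C$ do not depend on $d$, $n$ or $q$.

**Assumption D (Data).** We have $\mathbb E|x_0|^2\le Cd$, and $\liminf{\rm MMSE}/d>0$ at each fixed noise level $\sigma>0$.

The second condition holds if the differential entropy is at least $-Cd$. It also holds for sequences over a fixed alphabet in which each symbol has conditional probabilities bounded below given all the others.

**Assumption N (Networks).** The kurtosis is bounded, $n\to\infty$, and $a$ is $\omega$-regular for some $\omega\ge1$ with $\omega\log n=o(n)$. The width $q$ is arbitrary.

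For a time-independent backbone, regularity follows from the kurtosis bound. With $\xi=(u^\top\varphi)^2$,

$$|\partial_{\log\sigma}\mathbb E\xi|=\big|\mathbb E[\xi(|z|^2-d)]\big|\le\sqrt{2\kappa d}\;\mathbb E\xi .$$

So $n\gg\sqrt d\log d$ suffices, however rough the backbone is. If $\omega$ is bounded, $n$ may grow arbitrarily slowly.

**Definition (Equipartition).** Let $p_\sigma$ be the density of $x_0+\sigma z$. The data have the *asymptotic equipartition property* (AEP) if, for every $\sigma>0$,

$$\mathbb E\big|\log p_\sigma(x_0+\sigma z)-\mathbb E\log p_\sigma(x_0+\sigma z)\big|=o(d).$$

It holds in each of the following cases.

- The data are the first $d$ coordinates of a stationary ergodic process of finite variance, discrete or continuous. This is the Shannon–McMillan theorem for densities (see Barron, 1985), applied to the noisy process.
- The data are log-concave. Then so is $p_\sigma$, and ${\rm Var}\log p_\sigma\le d$ (Fradelizi et al., 2016).
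- The data have Poincaré constant $C_P=o(d)$, as does the output of an $o(\sqrt d)$-Lipschitz generator with Gaussian input. Then ${\rm Var}\log p_\sigma\le(C_P+\sigma^2)d/\sigma^2$.

It fails for an equal mixture of $\mathcal N(0,I)$ and $\mathcal N(0,4I)$.

## 4 Asymptotic scaling under full temporal coupling

This section uses only (1) and (2). Let $\omega\ge1$ and $n\ge2$, and suppose that

$$\epsilon=\sqrt{\omega/n}+\omega(\log n)/n$$

is smaller than a suitable absolute constant.

### 4.1 Localization in time

**Lemma 4.1.** *There is an integer $r\le C\epsilon n$ such that each $\tau\in[0,\pi]$ admits a cosine polynomial $Q_\tau$ of degree at most $r$ with*

$$Q_\tau(\tau)=1,\qquad Q_\tau(t)^2\le e^{2\pi\epsilon-\omega|t-\tau|}\quad(0\le t\le\pi).$$

*Proof.* The function $F_M(u)=\sin^2(Mu/2)/(M\sin(u/2))^2$ is an even trigonometric polynomial of degree $M-1$ with values in $[0,1]$. It is at most $1/4$ when $u$ is at distance at least $2\pi/M$ from $2\pi\mathbb Z$. Set

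$$R(t)=\tfrac12\big(F_M(t-\tau)+F_M(t+\tau)\big),\qquad E_M(t)=1-\big(R(t)-R(\tau)\big)^2 .$$

Then $E_M$ is a cosine polynomial of degree at most $2M$, with $0\le E_M\le1=E_M(\tau)$. We have $R(\tau)\ge1/2$, and the distance from $t+\tau$ to $2\pi\mathbb Z$ is at least $|t-\tau|$. Hence $E_M(t)\le15/16\le e^{-1/16}$ whenever $|t-\tau|\ge2\pi/M$.

Choose $L$ with $\sqrt{\omega n}\le2^L<2\sqrt{\omega n}$, and put

$$Q_\tau=\prod_{i=1}^LE_{2^i}^{\lceil64\pi\omega2^{-i}\rceil}.$$

Its degree is at most $128\pi\omega L+2^{L+2}\le C\epsilon n$. If $2\pi2^{-i}\le|t-\tau|\le4\pi2^{-i}$ for some $1\le i\le L$, the $i$th factor is at most $e^{-\omega|t-\tau|}$. Otherwise $\omega|t-\tau|\le2\pi\epsilon$, and $0\le Q_\tau\le1$ suffices. ∎

The reproducing kernel of the cosine polynomials of degree less than $n$ in $L^2[0,\pi]$ is

$$k_n(t,\tau)=\frac{D_n(t-\tau)+D_n(t+\tau)}{2\pi},\qquad D_n(u)=\sum_{|k|<n}e^{iku}.$$

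For $|u|\le\pi$ we have $|D_n(u)|\le\min(2n-1,\pi/|u|)$, and $D_n(u)\ge0$ when $|u|\le2\pi/(2n-1)$. Consequently $(2n-1)/(4\pi)\le k_n(\tau,\tau)\le2n/\pi$, and $\pi k_n(\tau,\tau)/n\to1$ on $(0,\pi)$. Each additional degree increases $k_n(\tau,\tau)$ by at most $2/\pi$.

For a matrix weight $g$ and a measure $\nu$, define, when the inverse exists,

$$\mathcal K_{g,\nu}(\tau)=\Psi(\tau)\Big(\int\Psi^\top g\,\Psi\,d\nu\Big)^{-1}\Psi(\tau)^\top .$$

**Lemma 4.2.** *If $g$ is $\omega$-regular, then*

$$\mathcal K_{g,\nu}(\tau)^{-1}\preceq e^{2\pi\epsilon}g(\tau)\int\frac{k_{n-r}(t,\tau)^2}{k_{n-r}(\tau,\tau)^2}\,d\nu(t). \tag{4}$$

*For Lebesgue measure,*

$$(1-C\epsilon)\,k_n(\tau,\tau)g(\tau)^{-1}\preceq\mathcal K_{g,dt}(\tau)\preceq(1+C\epsilon)\,k_n(\tau,\tau)g(\tau)^{-1}. \tag{5}$$

*Proof.* By constrained least squares, $u^\top\mathcal K_{g,\nu}(\tau)^{-1}u$ is the minimum of $\int P^\top gP\,d\nu$ over $\mathbb R^q$-valued cosine polynomials of degree less than $n$ with $P(\tau)=u$. The choice

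$$P(t)=Q_\tau(t)\,\frac{k_{n-r}(t,\tau)}{k_{n-r}(\tau,\tau)}\,u$$

gives (4). For Lebesgue measure, the integral in (4) equals $1/k_{n-r}(\tau,\tau)$.

Conversely, take any admissible $P$. Apply the reproducing property and Cauchy–Schwarz to each coordinate of $g(\tau)^{1/2}Q_\tau P$. This gives

$$u^\top g(\tau)u\le k_{n+r}(\tau,\tau)\int Q_\tau^2\,P^\top g(\tau)P\,dt\le e^{2\pi\epsilon}k_{n+r}(\tau,\tau)\int P^\top gP\,dt .$$

Since $k_{n\pm r}(\tau,\tau)=(1+O(\epsilon))k_n(\tau,\tau)$, we obtain (5). ∎

### 4.2 Comparison with independent learners

A sequence of kernels $\Pi(t,\tau)\ge0$ is a *vanishing blur* if

$$\sup_t\int\Pi(t,\tau)\,d\tau\le1+o(1),\qquad\sup_t\int|t-\tau|\,\Pi(t,\tau)\,d\tau\to0 .$$

Write $\mu\Pi(\tau)=\int\Pi(t,\tau)\,d\mu(t)$. A sequence of densities is *tame* if it is uniformly bounded above and away from zero and has uniformly bounded total variation. Let $I_n=[n^{-1/4},\pi-n^{-1/4}]$.

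**Proposition 4.3.** *Consider a sequence of problems of the form (2), with $n\to\infty$ and $\omega\log n=o(n)$.*

*(i) Suppose that $b\succeq ag^{-1}a$ for an $\omega$-regular $g$. There is a vanishing blur such that, for all $\mu$ and $\lambda$,*

$$\mathcal J(\mu,\lambda)\ge\frac n\pi\int_{I_n}\frac{w\,{\rm Tr}(ag^{-1})}{\mu\Pi}\,d\tau .$$

*(ii) Suppose that $a$ is $\omega$-regular and $b\preceq\beta a$, where $\beta$ may vary along the sequence. For tame densities $m$,*

$$\mathcal J(m)=\frac n\pi\int_0^\pi\frac{w\,{\rm Tr}(a^{-1}b)}{m}\,dt+o(nq\beta).$$

*Proof.* **Step 1 – Eliminating the loss weight.** Assume $\mathcal J(\mu,\lambda)<\infty$, and let $\mathcal M=\int\Psi^\top g\Psi\,d\mu$. By hypothesis and then by integration,

$$\begin{pmatrix}\lambda^2b&\lambda a\\ \lambda a&g\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\Gamma&H\\H&\mathcal M\end{pmatrix}\succeq0 .$$

Since $H$ is invertible, so is $\mathcal M$. The Schur complement gives the Gauss–Markov inequality $H^{-1}\Gamma H^{-1}\succeq\mathcal M^{-1}$. Thus

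$$\mathcal J(\mu,\lambda)\ge{\rm Tr}(\bar A\mathcal M^{-1})=\int w\,{\rm Tr}(a\,\mathcal K_{g,\mu})\,d\tau . \tag{6}$$

**Step 2 – The blur.** By (4), the inequality in (i) holds with

$$\Pi(t,\tau)=e^{2\pi\epsilon}\,\frac n\pi\,\frac{k_{n-r}(t,\tau)^2}{k_{n-r}(\tau,\tau)^2}\,\mathbf 1_{I_n}(\tau).$$

Uniformly over $\tau\in I_n$ and $t\in[0,\pi]$,

$$k_{n-r}(t,\tau)=\frac{D_{n-r}(t-\tau)}{2\pi}+O(n^{1/4}),\qquad k_{n-r}(\tau,\tau)=(1+o(1))\frac n\pi .$$

Moreover, $\int_{-\pi}^\pi(D_{n-r}/2\pi)^2\le n/\pi$ and $\int_{-\pi}^\pi|u|D_{n-r}(u)^2du=O(\log n)$. By Minkowski's inequality, $\Pi$ is a vanishing blur. This proves (i).

**Step 3 – Lipschitz densities.** Suppose first that the densities in (ii) are uniformly Lipschitz. Let $H=\int mA_t\,dt$ and

$$N_t(s)=\Psi(t)(H+s\bar A)^{-1}\Psi(t)^\top=\mathcal K_{(m+sw)a,\,dt}(t).$$

Differentiating shows that $\mathcal J(m)=-\int m\,{\rm Tr}(b\,N_t'(0))\,dt$. Matrix inversion is convex, so for small $s>0$,

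$$\frac{N_t(0)-N_t(s)}s\preceq-N_t'(0)\preceq\frac{N_t(-s)-N_t(0)}s .$$

The weights $ma$ and $(m\pm sw)a$ are $(\omega+C)$-regular. Apply (5) to them with $s=\sqrt\epsilon$. It follows that $-N_t'(0)$ lies between the two matrices $(1\pm C\sqrt\epsilon)\,k_n(t,t)\,w\,m^{-2}a^{-1}$. Since ${\rm Tr}(a^{-1}b)\le q\beta$ and $\pi k_n(t,t)/n\to1$ in $L^1$, claim (ii) follows for these densities.

**Step 4 – Tame densities.** The objective is invariant under linear changes of parameters, so normalize $\int A_t\,dt=I$. Then ${\rm Tr}A_t\le Cnq$ by (5). For tame densities, $\|\bar A\|$, $\|H^{-1}\|$ and $\|\Gamma\|/\beta$ are bounded.

Replacing $m$ by another tame density $m'$ changes $H$ and $\Gamma/\beta$ by at most $Cnq\|m-m'\|_1$ in trace norm. Therefore

$$|\mathcal J(m)-\mathcal J(m')|\le Cnq\beta\,\|m-m'\|_1 .$$

The main term in (ii) obeys the same bound. Mollifying the even periodic extension of $m$ at a fixed scale $\delta$ gives a uniformly Lipschitz $m'$, with the same upper and lower bounds and with $\|m-m'\|_1\le C\delta$. Apply Step 3 to $m'$, and then let $\delta\to0$. ∎

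### 4.3 Stability of the square-root rule

**Lemma 4.4.** *Let $\Pi$ be a vanishing blur. Uniformly over schedules $\mu$, probability densities $m$ and integrable $\rho\ge0$, and with $0/0=0$,*

$$\int\frac{\rho^2}{\mu\Pi}\ge1+\frac{\mathsf W_1(\mu,m)^2}{\pi^2}-4\|\rho-m\|_1-o(1).$$

*Proof.* Put $\Delta=\mathsf W_1(\mu,m)\le\pi$. By Kantorovich duality there is a 1-Lipschitz $\eta$ with $\int\eta m=0$ and $\int\eta\,d\mu=-\Delta$. Then $|\eta|\le\pi$, so $G=1+\Delta\eta/\pi^2$ is 1-Lipschitz and $|G|\le2$. Integrate the inequality $\rho^2/(\mu\Pi)\ge2\rho G-G^2\,\mu\Pi$, using

$$\int2\rho G\ge2-4\|\rho-m\|_1,\qquad\int G^2\,\mu\Pi\le\int G^2d\mu+o(1)\le1-\frac{\Delta^2}{\pi^2}+o(1).\qquad∎$$

**Corollary 4.5 (Any data, any modulated layers).** *Fix Lipschitz positive definite functions $a,b$, and let $n\to\infty$. The density $m^*\propto\sqrt{w\,{\rm Tr}(a^{-1}b)}$ is asymptotically optimal among all schedules and loss weights. Every asymptotically optimal sequence of schedules converges weakly to it.*

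*Proof.* Both $a$ and $g=ab^{-1}a$ are $\omega$-regular for a fixed $\omega$, and ${\rm Tr}(ag^{-1})={\rm Tr}(a^{-1}b)$. Combine Proposition 4.3 with Lemma 4.4 for $m=m^*$ and $\rho=m^*\mathbf 1_{I_n}$. ∎

This is the independent-learner formula of Ambrogioni et al., now without orthogonality. It remains to decide when it can be expressed through entropy.

## 5 Feature–noise decoupling: the role of equipartition

In this section we index noise levels by $\gamma=\sigma^{-2}$, and write ${\rm mmse}(\gamma)$ for the Bayes error.

**Theorem 5.1.** *Suppose that $\mathbb E|x_0|^2\le Cd$.*

*(i) Assume the AEP, and fix $\kappa$ and $0<h<\gamma_0<\gamma_1$. Uniformly over $\gamma\in[\gamma_0,\gamma_1]$ and over all backbones of kurtosis at most $\kappa$, the matrices (3) satisfy*

$$\big({\rm mmse}(\gamma+h)-o(d)\big)\,a\preceq b\preceq\big({\rm mmse}(\gamma-h)+o(d)\big)\,a .$$

*(ii) If the AEP fails, there are $0<\gamma_0<\gamma_1$ with*

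$$\limsup_{d\to\infty}\frac1d\int_{\gamma_0}^{\gamma_1}\mathbb E|S_\gamma-{\rm mmse}(\gamma)|\,d\gamma>0 .$$

The shift $h$ accommodates phase transitions, at which ${\rm mmse}/d$ develops jumps.

*Proof.* **Step 1 – Two pathwise identities.** Let $y_\gamma=\gamma x_0+W_\gamma$, where $W$ is an independent Brownian motion, and let $\mathcal F_\gamma$ be the filtration of $y$. The variable $y_\gamma/\gamma$ is the noisy sample at level $\gamma$, and the posterior of $x_0$ given $\mathcal F_\gamma$ depends only on it. Put $f_\gamma=\mathbb E[x_0\mid\mathcal F_\gamma]$. The information density is

$$\imath_\gamma=\log\frac{p(y_\gamma\mid x_0)}{p(y_\gamma)}=-\log p_\sigma(y_\gamma/\gamma)-\frac{|W_\gamma|^2}{2\gamma}+{\rm const}.$$

The term $|W_\gamma|^2/\gamma$ has variance $2d$. So the AEP is equivalent to $\|\imath_\gamma-\mathbb E\imath_\gamma\|_1=o(d)$ for every $\gamma>0$.

The innovation $\widetilde W_\gamma=y_\gamma-\int_0^\gamma f_u\,du$ is an $\mathcal F$-Brownian motion. Girsanov's formula gives

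$$\imath_\gamma=\int_0^\gamma(x_0-f_u)\cdot dy_u-\frac12\int_0^\gamma\big(|x_0|^2-|f_u|^2\big)\,du .$$

Substituting $dy=x_0\,du+dW=f\,du+d\widetilde W$ yields

$$\imath_\gamma=\frac12\int_0^\gamma|x_0-f_u|^2du+\int_0^\gamma(x_0-f_u)\cdot dW_u, \tag{7}$$

$$\imath_\gamma=\frac12\int_0^\gamma\big(|x_0|^2-|f_u|^2\big)du+x_0\cdot W_\gamma-\int_0^\gamma f_u\cdot d\widetilde W_u. \tag{8}$$

By the Itô isometry, each term containing $W$ or $\widetilde W$ has $L^2$ norm $O(\sqrt d)$. Also, $x_0-f_\gamma=-\sigma(z-\mathbb E[z\mid\mathcal F_\gamma])$ with $z=W_\gamma/\sqrt\gamma$. Hence, for $p\ge1$,

$$\|S_\gamma\|_p\le\big\||x_0-f_\gamma|^2\big\|_p\le C(d+p)/\gamma. \tag{9}$$

**Step 2 – Time averages concentrate.** Partition $[\gamma_0-h,\gamma_1+h]$ into finitely many intervals $I$ of length at most $h/2$. Set

$$R_I=\frac1{|I|}\int_I|x_0-f_u|^2du .$$

The AEP and (7) give $\|R_I-\mathbb ER_I\|_1=o(d)$, and (9) gives $\|R_I\|_4=O(d)$. By interpolation, $\|R_I-\mathbb ER_I\|_2=o(d)$.

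**Step 3 – Trapping the posterior variance.** The optimality of conditional means gives

$$\mathbb E\big[|x_0-f_u|^2\mid\mathcal F_\gamma\big]\le S_\gamma\quad(u\ge\gamma),\qquad\mathbb E\big[|x_0-f_u|^2\mid\mathcal F_\gamma\big]\ge S_\gamma\quad(u\le\gamma).$$

Choose intervals $I_+\subset[\gamma,\gamma+h]$ and $I_-\subset[\gamma-h,\gamma]$ of the partition. Then

$$\mathbb E[R_{I_+}\mid\mathcal F_\gamma]\le S_\gamma\le\mathbb E[R_{I_-}\mid\mathcal F_\gamma].$$

Take $v$ with $v^\top av=1$ and set $\xi=(v^\top\varphi)^2$. This variable is $\mathcal F_\gamma$-measurable, has mean one, and satisfies $\|\xi\|_2\le\sqrt\kappa$. Hence

$$\mathbb E[\xi R_{I_+}]\le v^\top bv\le\mathbb E[\xi R_{I_-}],\qquad\big|\mathbb E[\xi R_I]-\mathbb ER_I\big|\le\sqrt\kappa\,\|R_I-\mathbb ER_I\|_2=o(d).$$

Finally, $\mathbb ER_{I_+}\ge{\rm mmse}(\gamma+h)$ and $\mathbb ER_{I_-}\le{\rm mmse}(\gamma-h)$. Directions with $v^\top av=0$ also have $v^\top bv=0$. This proves (i).

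**Step 4 – The converse.** Suppose that the integral in (ii) is $o(d)$ for all $0<\gamma_0<\gamma_1$. Uniformly for $u\in[\gamma_0,\gamma_1]$, the $\mathcal F_u$-measurable variable $|y_u/u|^2-d/u$ differs from $|x_0|^2$ by $O(\sqrt d)$ in $L^2$. Consequently, in $L^1$,

$$S_u=\mathbb E[|x_0|^2\mid\mathcal F_u]-|f_u|^2=|x_0|^2-|f_u|^2+O(\sqrt d).$$

By (8), $\imath_{\gamma_1}-\imath_{\gamma_0}$ is then within $o(d)$ in $L^1$ of the constant $\frac12\int_{\gamma_0}^{\gamma_1}{\rm mmse}$. By (7), $\mathbb E|\imath_{\gamma_0}|\le C\gamma_0d+O(\sqrt d)$. Thus

$$\limsup_{d\to\infty}\frac1d\|\imath_{\gamma_1}-\mathbb E\imath_{\gamma_1}\|_1\le C\gamma_0 .$$

Letting $\gamma_0\to0$ gives the AEP. ∎

## 6 From atomic to entropic schedules

### 6.1 The entropic schedule

**Theorem 6.1.** *Let the data satisfy Assumption D, and put $V=nqZ^2/\pi$.*

*(i) Suppose that the data have the AEP. For every clock and every sequence of readout networks satisfying Assumption N,*

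$$\mathcal J(m_{\rm ent})=(1+o(1))V,\qquad\mathcal J(\mu,\lambda)\ge\Big(1+\frac{\mathsf W_1(\mu,m_{\rm ent})^2}{\pi^2}-o(1)\Big)V,$$

*uniformly in $\mu$ and $\lambda$. In particular, the entropic schedule is asymptotically optimal, and every asymptotically optimal sequence of schedules satisfies $\mathsf W_1(\mu,m_{\rm ent})\to0$.*

*(ii) Suppose that the AEP fails. Then some clock and some sequence of readout networks satisfying Assumption N have*

$$\limsup_{d\to\infty}\frac{\mathcal J(m_{\rm ent})}{\inf_\mu\mathcal J(\mu)}>1 .$$

*Proof.* On each compact range of positive noise levels, ${\rm MMSE}/d$ is monotone and, for large $d$, bounded above and away from zero. Hence $m_{\rm ent}$ is tame and $V\asymp nqd$. By (9) and Cauchy–Schwarz, $b\preceq Cd\,a$. Whether or not the AEP holds, Proposition 4.3(ii) therefore gives

$$\mathcal J(m)=\frac n\pi\int\frac{w\,{\rm Tr}(a^{-1}b)}m\,dt+o(V)\qquad\text{for tame }m. \tag{10}$$

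Write $\gamma(t)=\sigma(t)^{-2}$. For small $h$, monotonicity and a change of variables give

$$\int_0^\pi\big[{\rm mmse}(\gamma(t)-h)-{\rm mmse}(\gamma(t)+2h)\big]\,dt\le Chd, \tag{11}$$

with $C$ independent of $h$.

**Step 1 – Attainment.** Assume the AEP. Theorem 5.1(i) and (11), with $h$ arbitrarily small, give

$$\int\big|{\rm Tr}(a^{-1}b)-q\,{\rm MMSE}\big|\,dt=o(qd).$$

Since $\int\dot{\rm Ent}/m_{\rm ent}=Z^2$, equation (10) yields $\mathcal J(m_{\rm ent})=(1+o(1))V$.

**Step 2 – Lower bound.** Fix a small $h$ and define

$$v_h(t)=\frac{1-h}h\int_{\gamma(t)+h}^{\gamma(t)+2h}{\rm mmse}(u)\,du .$$

Then $v_h(t)\le(1-h)\,{\rm mmse}(\gamma(t)+h)$. For large $d$, Theorem 5.1(i) gives $b\succeq v_ha$ at *every* $t$, as is needed for atomic schedules.

The function $\log v_h$ is $(C/h)$-Lipschitz, so $g=a/v_h$ is $(\omega+C/h)$-regular. Proposition 4.3(i) gives

$$\mathcal J(\mu,\lambda)\ge V\int\frac{\rho^2}{\mu\Pi},\qquad\rho=\frac{\sqrt{wv_h}}Z\,\mathbf 1_{I_n}.$$

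By (11), $\|\rho-m_{\rm ent}\|_1\le Ch+o(1)$. Apply Lemma 4.4, let $d\to\infty$, and then let $h\to0$. This proves (i).

**Step 3 – A backbone that detects the failure of equipartition.** Suppose that the AEP fails. Take a clock covering the range in Theorem 5.1(ii). Let $\chi(t)=-1$ below the median of $m_{\rm ent}$, and $\chi(t)=1$ otherwise. Define

$$\zeta_t={\rm sign}\big(S_t-{\rm MMSE}(t)\big),\qquad\varphi^2=1+\tfrac14\chi(t)\,(\zeta_t-\mathbb E\zeta_t).$$

This is a backbone with $q=1$, $a\equiv1$ and kurtosis at most 2. It satisfies Assumption N for any $n\to\infty$. Moreover,

$$b=(1+\chi\delta)\,{\rm MMSE},\qquad\delta(t)=\frac{\mathbb E|S_t-{\rm MMSE}(t)|}{4\,{\rm MMSE}(t)}\in[0,\tfrac12].$$

By Theorem 5.1(ii), there is a fixed $s\in(0,1/6]$ with $\int m_{\rm ent}\delta\ge3s$ along a subsequence.

Put $U=\int m_{\rm ent}(1+\chi\delta)\in[\frac12,\frac32]$. The function $m=m_{\rm ent}(1+s\chi)$ is a tame probability density. Using (10), $\chi^2=1$ and $\int m_{\rm ent}\chi=0$, we find

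$$\frac{\mathcal J(m_{\rm ent})}V=U+o(1),\qquad\frac{\mathcal J(m)}V=\frac{U-s\int m_{\rm ent}\delta}{1-s^2}+o(1).$$

Along the subsequence, $\mathcal J(m)/\mathcal J(m_{\rm ent})\le(1-2s^2)/(1-s^2)+o(1)$. This proves (ii). ∎

**Exponentially large kurtosis.** For log-concave data, part (i) remains true with $\kappa=e^{o(d)}$. For $2\le p\le d$, the centered log-likelihood has $L^p$ norm at most $C\sqrt{pd}$ (Fradelizi et al., 2016). Equations (7) and (9) and the Burkholder–Davis–Gundy inequality give the same bound for $R_I-\mathbb ER_I$.

Take $p=2+\log\kappa=o(d)$. Interpolation gives $\|\xi\|_{p/(p-1)}\le\kappa^{1/p}\le e$. Hölder's inequality then replaces Cauchy–Schwarz in the two places where kurtosis was used: Step 3 of Theorem 5.1 and the bound $b\preceq Cd\,a$.

### 6.2 Atoms at finite size

The convergence in Theorem 6.1 is weak convergence. At every finite size, all optimizers can still be atomic.

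**Proposition 6.2.** *Let $\log\sigma$ be affine in $t$, and let the data have finite, nonzero variance. Let the backbone be time-independent, bounded and compactly supported, with $a\succ0$. Then every minimizer of $\mathcal J(\mu)$ has finite support.*

*Proof.* Extend the clock to $t\in\mathbb R$. The Gaussian integrals defining $p_\sigma(x)$ and the unnormalized first two posterior moments are holomorphic near each $\sigma>0$. On the compact support of $\varphi$, the density $p_\sigma$ is locally bounded away from zero. Hence $A_t$ and $B_t$ are real-analytic on $\mathbb R$. Both tend to zero as $t\to\infty$, because $\mathbb E[(1+|x_0|^2)\mathbf 1_{\{x_t\in{\rm supp}\,\varphi\}}]\to0$.

At a minimizer $\mu$, let $G(t)=\frac d{ds}\mathcal J(\mu+s\delta_t)|_{s=0}$, which is linear in $(A_t,B_t)$. Since $\mathcal J$ is homogeneous of degree $-1$, we have $\int G\,d\mu=-\mathcal J(\mu)<0$. Optimality gives $G\ge-\mathcal J(\mu)$ on $[0,\pi]$, so equality holds on the support of $\mu$. An infinite support would force $G\equiv-\mathcal J(\mu)$ on $\mathbb R$, contradicting $G(t)\to0$. ∎

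A large parameter count alone does not remove the atoms. Take standard Gaussian data, $n=1$ and $\varphi(x)=x/|x|$. The network has $d^2$ parameters, yet $\mathcal J(\mu)\propto\int{\rm MMSE}\,d\mu$ is minimized by one atom at the lowest noise level. So the condition $n\to\infty$ cannot be dropped.

## 7 Unifying view: the capacity clock

Now let time enter the backbone in any way, and train a plain last layer $s_0+\Theta\varphi(x,t)$. This is (3) with $n=1$. We allow $a(t)$ to be singular but not zero, and assume $\bar A\succ0$. Define

$$\hat A_t=w(t)\,\bar A^{-1/2}a(t)\bar A^{-1/2},\qquad\ell(t)=\frac{{\rm Tr}\hat A_t}q,\qquad\Pi_0(t,\tau)=\frac{{\rm Tr}(\hat A_t\hat A_\tau)}{{\rm Tr}\hat A_t}.$$

Since $\int\hat A_t\,dt=I$, the *capacity density* $\ell$ is a probability density and the *coupling kernel* $\Pi_0$ is a Markov kernel. Put

$$m_\ell\propto\sqrt{\ell\,\dot{\rm Ent}},\qquad V_\ell=q\Big(\int\sqrt{\ell\,\dot{\rm Ent}}\Big)^2 .$$

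**Theorem 7.1.** *Assume D, the AEP and bounded kurtosis. Assume also that the functions ${\rm mmse}/d$ are equicontinuous on compact subsets of $(0,\infty)$.*

*(i) Suppose that the loss is an unbiased estimate of the ELBO, so that $\lambda=w/m$. Then, uniformly over positive densities $m$,*

$$\mathcal J(m,w/m)=(1+o(1))\,q\int\frac{\ell\,\dot{\rm Ent}}m .$$

*Thus $m_\ell$ is asymptotically optimal in this class, whatever the coupling.*

*(ii) Suppose that the functions $\log\ell$ are equicontinuous and that $\sup_t\int|t-\tau|\,\Pi_0(t,\tau)\,d\tau\to0$. Then both conclusions of Theorem 6.1(i) hold with $(m_\ell,V_\ell)$ in place of $(m_{\rm ent},V)$.*

*Proof.* By Theorem 5.1(i) and equicontinuity, $b$ lies between $(1\pm o(1))\,{\rm MMSE}\cdot a$, uniformly in $t$. The objective is linear and monotone in $b$, so we may take $b={\rm MMSE}\cdot a$. In (i) we have $H=\bar A$, which gives the formula. Cauchy–Schwarz identifies its minimizer.

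For the lower bound in (ii), the block-matrix argument for (6) applies with $g=a/{\rm MMSE}$. It gives $\mathcal J(\mu,\lambda)\ge{\rm Tr}\,\hat{\mathcal M}^{-1}$, where $\hat{\mathcal M}=\int\hat A_t\,\dot{\rm Ent}(t)^{-1}d\mu(t)$. By Cauchy–Schwarz for the trace,

$${\rm Tr}\,\hat{\mathcal M}^{-1}=\int{\rm Tr}(\hat A_\tau\hat{\mathcal M}^{-1})\,d\tau\ge\int\frac{({\rm Tr}\hat A_\tau)^2}{{\rm Tr}(\hat A_\tau\hat{\mathcal M})}\,d\tau=q\int\frac{\ell\,\dot{\rm Ent}}{\mu\Pi},$$

where

$$\Pi(t,\tau)=\Pi_0(t,\tau)\,\frac{\dot{\rm Ent}(\tau)\,\ell(t)}{\dot{\rm Ent}(t)\,\ell(\tau)} .$$

By equicontinuity, $\Pi$ is a vanishing blur. Apply Lemma 4.4 with $\rho=m=m_\ell$.

For attainment, let $T(g)=\int g(t)\hat A_t\,dt$ for scalar $g$. The map $(Yv)(t)=\hat A_t^{1/2}v$ is an isometry into $L^2([0,\pi];\mathbb R^q)$, and $T(g)=Y^*gY$. With $R_g=(I-YY^*)gY$, we have $T(g_1g_2)-T(g_1)T(g_2)=R_{g_1}^*R_{g_2}$ and

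$$\|R_g\|_{\rm HS}^2=\frac q2\iint\big(g(t)-g(\tau)\big)^2\ell(t)\,\Pi_0(t,\tau)\,dt\,d\tau .$$

This is $o(q)$ for bounded equicontinuous $g$. On such functions $T$ is therefore multiplicative up to $o(q)$ in trace norm. In particular, $T(g)^{-1}=T(1/g)+o(q)$ when $g\ge c>0$. Hence

$$\mathcal J(m_\ell)={\rm Tr}\big[T(m_\ell/w)^{-2}\,T(m_\ell\,{\rm MMSE}/w)\big]={\rm Tr}\,T(\dot{\rm Ent}/m_\ell)+o(qd)=(1+o(1))V_\ell.\qquad∎$$

Both $\ell$ and $\dot{\rm Ent}$ transform as densities, so the schedule $m_\ell$ does not depend on the time variable. It is the entropic schedule in the variable that makes $\ell$ constant. For the networks of Theorem 6.1, equation (5) gives $\ell\to1/\pi$ on $(0,\pi)$, which explains why the argument of the embedding is the right clock.

## 8 Discussion

The entropic schedule does not require independent learners or random features. Atomic and entropic schedules describe the same coupled network at two resolutions: the optimizer may consist of finitely many atoms, while their mass follows the square root of the entropy rate. When the embedding is a function of $\log\sigma$, the rule is to sample $\log\sigma$ in proportion to $\sqrt{\rm MMSE}/\sigma$, the root-mean-square error of noise prediction.

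For these networks, the obstruction lies in the data. If samples differ by order $d$ in information content, a backbone can devote its capacity to the easier or the harder ones. The average entropy rate then no longer measures its difficulty, and ${\rm Tr}(a^{-1}b)$ must be used instead.

**Limitations.** We inherit the objective (1), which assumes a well-specified model, linearizes at the optimum and takes the training budget to infinity first. Corollary 4.5 allows modulation in any layer, but the identification with entropy is proved only for readout layers. The results are asymptotic and concern the ELBO. We report no experiments.

**Open problems.** It remains to determine the local difficulty when all hidden layers are trained, and to treat budgets at which approximation error competes with estimation error. It would also be useful to measure how close common datasets come to equipartition.
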